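\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[letterpaper]{geometry}
\newtheorem{theo}{Theorem}
\newtheorem{Def}{Definition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\OT}{\Omega_\Theta}

\begin{document}
\title{Fiducial Posteriors for Random Samples:\\ A Converse to Fraser's Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lindley's characterization of fiducial posteriors is extended to any number of parameters. The fiducial obtained from a real random sample through its distribution function is a Bayesian posterior if and only if the model is a transformed location, location-scale, or M\"obius model. With four or more parameters it is never a posterior. For simple fiducial models and locally finite priors this is proved without densities or derivatives. For the generalized fiducial of a regular model it is proved for every sample size and all $\sigma$-finite priors. A converse to Fraser's theorem is also given for vector observations.
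\end{abstract}

\tableofcontents

\section{Introduction}

Fisher \cite{F30} offered the fiducial distribution as a replacement for the posterior when no prior is available. It is therefore a basic question when it is in fact the posterior of some prior. Lindley \cite{Li} answered this for one real parameter and one real statistic: under smoothness assumptions the model must be a transformed location model. Fraser \cite{Fr} showed in any dimension that a group structure is sufficient.

Taraldsen and Lindqvist \cite{TL15} reduced the sufficiency in both results to one condition, that the law of $\tau(u,\Theta)$ be the same for all values $u$ of the Monte Carlo variable. The condition does not mention a group, and they left open whether Lindley's converse extends beyond one dimension. For several parameters, the necessary conditions known to us concern special classes, such as the conditionally reducible exponential families in \cite{VM}. Dawid \cite{Da} reviews the subject.

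This paper proves the converse for random samples. The main results are Theorems~\ref{T1} and~\ref{T2}, which list all models for real observations that have a fiducial posterior. No symmetry is assumed. The group is constructed from the prior, and Lie's classification of groups acting on a line then leaves three possibilities.

\section{Fiducial posteriors for random samples}

Improper priors are treated as in \cite{TL10}. A prior is a nonzero $\sigma$-finite Borel measure $\pi$. A family of probability laws $\Phi^x$ is its posterior if the marginal law $m$ of the data is $\sigma$-finite and
\begin{equation}\label{bayes}
\pi(d\theta)\,P^\theta(dx)=m(dx)\,\Phi^x(d\theta).
\end{equation}
A \emph{fiducial posterior} is a fiducial that satisfies (\ref{bayes}) for some prior.

\begin{Def}[Quantile model]
Let $\OT$ be a connected manifold of dimension $d\ge1$. A quantile model is a continuous function $\tau:(0,1)\times\OT\to\R$ that is strictly increasing in its first argument. The data are $x_i=\tau(u_i,\theta)$, with the $u_i$ independent and uniform.
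\end{Def}

Write $\tau_\theta=\tau(\cdot,\theta)$. Its range is an open interval $I_\theta$, called the support, and its inverse is Fisher's pivot $F(x\mid\theta)$. The support may depend on $\theta$. The union $I$ of all supports is an open interval. Functions of one real variable are applied to vectors coordinatewise.

\begin{Def}[Simple model]
Let $C=\{u:0<u_1<\dots<u_d<1\}$. A quantile model is simple if there is a set $\Delta\subset\R^d$ such that $\theta\mapsto\tau(u,\theta)$ is a bijection from $\OT$ onto $\Delta$ for every $u\in C$. The inverse is denoted $x\mapsto\theta^x(u)$. The fiducial given $x\in\Delta$ is the law of $\theta^x(U)$, with $U$ uniform on $C$.
\end{Def}

This is the definition in \cite{TL15}, applied to the ordered sample of size $d$. By invariance of domain, $\Delta$ is open and connected, and
\begin{equation}\label{homeo}
(u,\theta)\mapsto(u,\tau(u,\theta))\quad\text{is a homeomorphism of }C\times\OT\text{ onto }C\times\Delta .
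\end{equation}

Three groups of increasing maps of $\R$ are needed:
\begin{align*}
G_1:&\quad z\mapsto z+\mu, &&\mu\in\R,\\
G_2:&\quad z\mapsto \sigma z+\mu, &&\mu\in\R,\ \sigma>0,\\
G_3:&\quad z\mapsto z+\mu+2\arg(1+\rho e^{-iz}), &&\mu\in\R,\ \rho\in\mathbb C,\ |\rho|<1 .
\end{align*}
The last consists of the M\"obius automorphisms of the unit disc, acting on the unwrapped angle of a boundary point. The Lie algebras $\g_1,\g_2,\g_3$ are spanned by $\{\partial\}$, $\{\partial,z\partial\}$ and $\{\partial,\cos z\,\partial,\sin z\,\partial\}$, where $\partial=d/dz$.

\begin{Def}[Classical model]
A quantile model is classical if $d\le3$ and
\begin{equation}\label{classical}
h(\tau(u,\theta))=g_\theta(z(u)),
\end{equation}
where $h:I\to\R$ and $z:(0,1)\to\R$ are continuous and strictly increasing, and $\theta\mapsto g_\theta$ is a local homeomorphism into $G_d$. It is full if $\theta\mapsto g_\theta$ is a homeomorphism onto $G_d$, and smooth if all three maps are local diffeomorphisms. The right Haar prior is the pullback of right Haar measure on $G_d$.
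\end{Def}

\begin{theo}\label{T1}
The fiducial of a simple quantile model is the posterior of a locally finite prior if and only if the model is a full classical model. In that case $d\le3$, and the prior is a multiple of the right Haar prior.
\end{theo}

For larger samples, and for models that are not simple, we use the generalized fiducial of \cite{HILL}.

\begin{Def}[Regular model and generalized fiducial]\label{Dreg}
A quantile model with $\OT$ open in $\R^d$ is regular if $\tau$ is $C^\infty$, $\partial_u\tau>0$, the $d$ functions $\partial_{\theta_j}\tau(\cdot,\theta)$ are linearly independent for each $\theta$, and no quantile $\tau(u,\cdot)$ is constant on $\OT$. Define the row vector
\[
a(x,\theta)=\nabla_\theta\tau(u,\theta)\big|_{u=F(x\mid\theta)}=-\nabla_\theta F(x\mid\theta)/f(x\mid\theta),\qquad x\in I_\theta .
\]
For a sample $x$ of size $n\ge d$, let $A(x,\theta)$ be the matrix with rows $a(x_i,\theta)$. A gauge is a continuous function $D(x,A)\ge0$ that is positive when $A$ has rank $d$ and satisfies $D(x,AM)=D(x,A)|\det M|$ for all $d\times d$ matrices $M$. The generalized fiducial has density
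\begin{equation}\label{gfd}
\frac{J(x,\theta)}{c(x)}\prod_{i=1}^n f(x_i\mid\theta),\qquad J(x,\theta)=D(x,A(x,\theta)).
\end{equation}
It exists if the normalizing constant satisfies $0<c(x)<\infty$ for almost every possible sample.
\end{Def}

The $\ell^2$ norm in \cite{HILL} gives the gauge $\det(A^{\sf T}A)^{1/2}$, and the $\ell^\infty$ norm gives the sum of the absolute $d\times d$ minors. Dependence of $D$ on $x$ allows any smooth invertible transformation of the data. A constant quantile is excluded because it would cut the line into two parts of known probability, on which different groups could act.

\begin{theo}\label{T2}
Consider a regular quantile model, with any sample size $n\ge d$ and any gauge for which the generalized fiducial exists. This fiducial is the posterior of a $\sigma$-finite prior if and only if the model is a smooth classical model. In that case $d\le3$, and the prior is a multiple of the right Haar prior.
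\end{theo}

For vector observations, let $x_i=\tau(u_i,\theta)$, where $\tau$ is $C^\infty$, $\OT\subset\R^d$ is open and connected, and each $\tau_\theta$ is a diffeomorphism between fixed open sets $\Omega_U,\Omega_X\subset\R^p$. The $u_i$ are independent with a common positive continuous density. Now $a(x,\theta)$ is the $p\times d$ matrix $\nabla_\theta\tau$ at $u=\tau_\theta^{-1}(x)$. Its columns are assumed to be linearly independent vector fields on $\Omega_X$ for each $\theta$. Formula (\ref{gfd}) applies with $np$ rows in $A$. Giving each recorded number its own precision leads to the gauges
\[
D_\lambda(A)=\det(A^{\sf T}\operatorname{diag}(\lambda)A)^{1/2},\qquad\lambda\in(0,\infty)^{np}.
\]

\begin{theo}\label{T3}
In this setting let $n>d$, and assume that the generalized fiducial exists for the gauges $D_\lambda$. The following are equivalent.
\begin{enumerate}
\item[(i)] There is a connected Lie group $G$, acting smoothly and faithfully on $\Omega_X$, such that $\tau_\theta=g_\theta\circ\tau_{\theta_0}$ for a local diffeomorphism $\theta\mapsto g_\theta\in G$.
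\item[(ii)] There is one prior whose posterior is the generalized fiducial for every $\lambda$.
\item[(iii)] The generalized fiducials for any two values of $\lambda$ agree for almost all samples.
\end{enumerate}
\end{theo}

The three theorems are proved in Section~\ref{sProof}, after the examples.

\section{Classical examples}

\subsection{Location and scale}

For $d=1$, Theorem~\ref{T1} is Lindley's theorem for locally finite priors with the differentiability removed. It therefore also covers the singular continuous models pointed out in \cite{TL15}. For $d=2$ the classical models are $h(x_i)=\mu+\sigma z_i$. They include the normal, Cauchy, uniform, lognormal and Weibull families.

\subsection{The M\"obius model}

The group $G_3$ acts simply transitively on $\{z_1<z_2<z_3<z_1+2\pi\}$. Hence $\tau(u,g)=g(z(u))$, $g\in G_3$, is simple whenever the range of $z$ has length at most $2\pi$. Its fiducial is the posterior of $d\mu\,d^2\rho/(1-|\rho|^2)^2$. For uniform $z$ the sampling laws are wrapped Cauchy laws restricted to an interval. The link between Cauchy laws and the M\"obius group is treated by McCullagh \cite{Mc}.

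\section{Examples without a fiducial posterior}

\subsection{Three or more parameters}

Theorem~\ref{T2} excludes every regular model with $d\ge4$. This applies, on any region where they are regular, to normal mixtures and to families with location, scale, skewness and tail parameters.

If all supports in a classical model are equal, then $h(I)$ is invariant under a neighborhood of the identity in $G_d$, so $h(I)=\R$. A field in $\g_3$ is periodic, whereas the field $x\,\partial$ of a scale parameter has exactly one zero on $\R$. Thus no regular location-scale-shape family supported on the whole line has a fiducial posterior. The Student family with unknown degrees of freedom is an example.

Simple models exist for every $d\ge2$. Take
\[
\tau(u,\theta)=\mu+\int_0^u e^{P(v)}\,dv,\qquad\theta=(\mu,P),
\]
with $P$ a polynomial of degree at most $d-2$. For $u\in C$, the map $P\mapsto(\log\int_{u_i}^{u_{i+1}}e^P)_{i<d}$ is injective, since two polynomials with the same image agree at $d-1$ points. It is also proper. Otherwise a normalized limit $P_0\ne0$ would have maximum zero on each $[u_i,u_{i+1}]$, and hence $d-1$ zeros counted with multiplicity. The map is therefore onto $\R^{d-1}$, and $\Delta$ consists of all increasing $d$-tuples. Since $G_3$ is not transitive on all increasing triples, Theorem~\ref{T1} excludes every locally finite prior when $d\ge3$.

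\subsection{Gamma distribution}

Suppose the gamma family with unknown shape $\alpha$ and scale $\beta$ were a smooth classical model. The scale field has no zero on $(0,\infty)$, so it would correspond to a multiple of $\partial$ in $\g_2$. Then $\log X$ would form a location-scale family. Its skewness $\psi''(\alpha)/\psi'(\alpha)^{3/2}$ is not constant, where $\psi$ is the digamma function. So the generalized fiducial is not a posterior for any sample size or gauge.

The two gamma conjectures in \cite{TL15} concern fiducials based on sufficient statistics. These follow already from a second theorem of Lindley \cite{Li}, see also \cite[Section 4.2]{VM}: a continuous real natural exponential family with a fiducial posterior is an affine image of the normal with known variance or the gamma with known shape. Its variance, as a function of the natural parameter $\alpha$, is then constant or of the form $k(\alpha-\alpha_0)^{-2}$.

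With known scale, $\sum\log X_i$ has variance $n\psi'(\alpha)$, which has neither form. With unknown scale and $n\ge2$, use the distribution functions of the independent statistics $W=\sum\log(X_i/\bar X)$ and $\bar X$ as pivots. The ratio of fiducial density to likelihood is
\[
\frac{|\partial_\alpha F(w\mid\alpha)|}{f(w\mid\alpha)}\cdot\frac{\bar x}{\beta}.
\]
For a posterior this ratio is a function of the data times a function of the parameter, and then $W$ alone has a fiducial posterior. But its variance $n\psi'(\alpha)-n^2\psi'(n\alpha)$ is asymptotic to $(n-1)/\alpha^2$ at zero and to $(n-1)/(2\alpha^2)$ at infinity, so it has neither form.

\subsection{Fiducials used as priors}

Fisher \cite{F56} proposed using the fiducial from one sample as the prior for the next, and Lindley \cite{Li} showed that the result can depend on the order. Consider a regular quantile model with common support and two samples $x,y$ of size $n$. By (\ref{gfd}), the two orders give proportional densities exactly when $J(x,\cdot)\propto J(y,\cdot)$. If this holds for almost all pairs, then the fiducial is the posterior of $J(y,\theta)\,d\theta$ for a suitable fixed $y$. By Theorem~\ref{T2}, the order is therefore immaterial if and only if the model is a smooth classical model.

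\section{Loop models}

Taraldsen and Lindqvist \cite{TL15} asked whether two particular loops have an invariant measure. The first also shows that one gauge is not enough in Theorem~\ref{T3}.

Let $x_i=\theta u_i$ in the nonzero octonions. Right multiplication by $u$ is $|u|$ times an orthogonal map, so $|\theta|^{-8}d\theta$ is right invariant. The Euclidean gauge gives $J=(\sum|x_i|^2)^4|\theta|^{-8}$, and hence a fiducial posterior for every $n$. Statement (i) of Theorem~\ref{T3} nevertheless fails, because the left multiplications generate $\R_+\times SO(8)$, of dimension $29$.

Next let $t=(\theta u^2\theta)^{1/2}$ for positive definite $k\times k$ matrices, $k\ge2$, and let $u$ have a positive density. Use $S=t^2$ as data. The ratio of fiducial density to likelihood is
\[
J(S,\theta)=|\det\partial S/\partial\theta|=\prod_{i\le j}(\ell_i+\ell_j),
\]
where the $\ell_i$ are the eigenvalues of $\theta u^2$. A fiducial posterior would make $\log J$ a function of $S$ plus a function of $\theta$ almost everywhere, and then everywhere by continuity. For $\theta=\operatorname{diag}(e^b,1,\dots,1)$ and $S=\operatorname{diag}(e^s,1,\dots,1)$, however,
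\[
\log J=\text{const}+(s-b)+(k-1)\log(1+e^{s-b}),
\]
which has a nonzero mixed derivative. There is no fiducial posterior, and by \cite[Theorem 1]{TL15} this loop has no nonzero $\sigma$-finite right invariant measure.

\section{Three fundamental lemmas}\label{sProof}

The first lemma turns the Bayesian identity into a closure condition of the kind known from web geometry. The idea is to hold $d-1$ observations fixed. Lindley's one-dimensional argument then makes the remaining parameter act by translation in a measure that depends on the fixed observations, but not on their Monte Carlo values.

\begin{lemma}\label{L1}
Let a simple quantile model have a fiducial posterior with locally finite prior $\pi$, and let $I_\theta\cap I_\eta\neq\emptyset$. For every $\theta'$ there is a unique $\eta'$ such that
\[
\tau_{\eta'}\circ\tau_\eta^{-1}=\tau_{\theta'}\circ\tau_\theta^{-1}\quad\text{on }I_\theta\cap I_\eta ,
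\]
and $\eta'$ depends continuously on $\theta'$.
\end{lemma}

\begin{proof}
\emph{Step 1: Invariance.} Let $m_u$ be the image of $\pi$ under $\tau(u,\cdot)$, for $u\in C$. The map $(x,\theta)\mapsto(x,F(x\mid\theta))$ transforms (\ref{bayes}) into $m_u(dx)\,du=m(dx)\,du$. If $\phi\ge0$ is continuous with compact support in $\Delta$, then $\int\phi\,dm_u$ is finite and continuous in $u$ by (\ref{homeo}). It equals $\int\phi\,dm$ for almost every $u$. Hence $m$ is locally finite and $m_u=m$ for all $u$.

The homeomorphism $\tau(u,\theta)\mapsto\tau(u',\theta)$ of $\Delta$ thus preserves $m$. As $u'$ varies near $u$, it moves any given point over a neighborhood. The support of $m$ is therefore open as well as closed, and equals $\Delta$.

\emph{Step 2: Conditioning.} For $y=(y_1<\dots<y_{d-1})$ and $s\notin\{y_i\}$, let $y*s$ be the increasing rearrangement of $(y,s)$. The position of $s$ is its index in $y*s$. If $d=1$, then $y$ is empty. Put $\Delta_y=\{s:y*s\in\Delta\}$.

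The set $\tilde\Delta=\{(y,s):s\in\Delta_y\}$ is a disjoint union of $d$ open copies of $\Delta$, one for each position. Give each copy the measure $m$, and disintegrate the result as $\nu(dy)\,m_y(ds)$ with $m_y$ locally finite on $\Delta_y$. To do so, multiply by a positive continuous integrable function, take conditional laws, and divide by the function again.

Let $0<w_1<\dots<w_{d-1}<1$, and let $v,v'\in(0,1)\setminus\{w_i\}$. By Step 1,
\[
(\tau(w,\theta),\tau(v,\theta))\mapsto(\tau(w,\theta),\tau(v',\theta))
\]
is a measure preserving homeomorphism from one copy onto another, possibly the same. It has the form $(y,s)\mapsto(y,H^y_{w,v,v'}(s))$. By uniqueness of disintegration, for $\nu$-almost every $y$ all maps $H^y_{w,v,v'}$ with rational $w,v,v'$ carry $m_y$ on their domain to $m_y$ on their range. Call such $y$ good. The maps and their inverses are jointly continuous in all arguments, so for good $y$ the same holds for all $w,v,v'$.

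Any $s\in\Delta_y$ can be written as $\tau(v,\theta)$ with $\tau(w,\theta)=y$. Then $H^y_{w,v,v'}(s)=\tau(v',\theta)$ covers a neighborhood of $s$ as $v'$ varies. For good $y$, the support of $m_y$ is consequently a union of components of $\Delta_y$.

\emph{Step 3: Moving one observation.} For $x,x'\in\Delta$ and $u\in C$ define
\[
\gamma_u=\tau_{\theta^{x'}(u)}\circ\tau_{\theta^x(u)}^{-1}.
\]
Write $x\to x'$ if any two of the maps $\gamma_u$ agree where both are defined. This relation is reflexive and transitive. It is closed, since $\gamma_u(r)$ is continuous in $(u,x,x',r)$ on an open domain.

Let $y$ be good, and let $s\ne s'$ lie in one component of the support of $m_y$. We claim that $y*s\to y*s'$. Write $u=w*v_0$, with $v_0$ in the position of $s$. The map $\gamma_u$ fixes each $y_i$. Any other point of its domain is $r=\tau(v,\theta^{y*s}(u))$ with $v\notin\{w_i\}$, and
\[
r=H^y_{w,v_0,v}(s),\qquad\gamma_u(r)=H^y_{w,v_0,v}(s').
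\]
So $r$ and $\gamma_u(r)$ lie in one component of the support of $m_y$. The closed interval between them has the same finite $m_y$-measure as the closed interval between $s$ and $s'$. This leaves at most one possible value of $\gamma_u(r)$ on each side of $r$, and these values do not involve $u$.

The side is given by the sign of $H^y_{w,v_0,v}(s')-H^y_{w,v_0,v}(s)$. This difference is continuous and nonzero on the convex set of $(w,v_0,v)$ where $v_0$ and $v$ have given positions. The positions are those of $s$ and $r$ relative to $y$. Hence the side does not involve $u$ either, which proves the claim.

\emph{Step 4: Conclusion.} Consider a nondegenerate segment $\{y_0\}\times[s,s']\subset\tilde\Delta$. For every small neighborhood $Y$ of $y_0$, the set $Y\times[s,s']$ lies in $\tilde\Delta$ and has positive measure. So some good $y\in Y$ has $m_y([s,s'])>0$, and Step 3 applies to it. By closedness, $y_0*s\to y_0*s'$ and $y_0*s'\to y_0*s$. Any two points of the open connected set $\Delta$ are joined by finitely many segments parallel to the axes. Hence $x\to x'$ for all $x,x'\in\Delta$.

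Now choose $x_1<\dots<x_d$ in $I_\theta\cap I_\eta$, and write $x=\tau(u,\theta)=\tau(\tilde u,\eta)$. Put $x'=\tau(u,\theta')$ and $\eta'=\theta^{x'}(\tilde u)$. The required identity is $\gamma_u=\gamma_{\tilde u}$. Evaluating it at $x$ shows that $\eta'$ is unique, and continuity follows from (\ref{homeo}).
\end{proof}

The next two lemmas are due to Lie. See \cite[Section 4.1]{Gh} for the first, and Brillinger \cite{Br} for related differential criteria for statistical invariance. Proofs are included for the forms needed here.

\begin{lemma}\label{L2}
Let $\g$ be a Lie algebra of smooth vector fields on an open interval, with finite dimension $d$ and no common zero. Then $d\le3$, and an increasing diffeomorphism onto a subinterval of $\R$ carries $\g$ to the restriction of $\g_d$.
\end{lemma}

\begin{proof}
Near any point choose a coordinate in which $\partial\in\g$. The coefficients of the fields form a finite dimensional space closed under differentiation, so they are analytic there. It follows that a field vanishing on an open set vanishes identically, and that the orders of vanishing at any point are $0,\dots,d-1$. For $d\ge2$, the bracket of fields of orders $d-2$ and $d-1$ has order $2d-4$. Hence $d\le3$.

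For $d=1$, choose the coordinate so that a generator is $\partial$. For $d=2$, a generator of $[\g,\g]$ has order zero everywhere. Make it $\partial$. All coefficients then have constant derivative, so $\g=\g_2$.

For $d=3$, the brackets of fields of orders $0,1,2$ again have orders $0,1,2$. Thus $\g$ is perfect. The fields vanishing at a point form a two-dimensional subalgebra, so $\g\cong\mathfrak{sl}_2(\R)$. Choose $E$ such that $\operatorname{ad}E$ has eigenvalues $0,\pm i$. It lies in no two-dimensional subalgebra and so has no zero. In an increasing coordinate with $E=\pm\partial$, every coefficient solves $V'''+V'=0$. Hence $\g=\g_3$.
\end{proof}

\begin{lemma}\label{L3}
In the setting of Theorem~\ref{T2} or~\ref{T3}, suppose that
\begin{equation}\label{split}
a(x,\theta)=V(x)M(\theta)
\end{equation}
on an open product set, with $M$ smooth and invertible. Then the columns $V_k$ of $V$ span a Lie algebra of vector fields.
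\end{lemma}

\begin{proof}
A tangent vector $(\dot x,\dot\theta)$ annihilates the pivot $\tau_\theta^{-1}(x)$ exactly when $\dot x=a\dot\theta$. Let $Y_k(\theta)$ be the columns of $M(\theta)^{-1}$. The fields $(V_k,Y_k)$ annihilate the pivot, and so do their brackets $([V_k,V_l],[Y_k,Y_l])$. Thus $[V_k,V_l]=VM(\theta)[Y_k,Y_l](\theta)$. For fixed $\theta$ this is a constant linear combination of the columns of $V$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T1}]
Assume a fiducial posterior with locally finite prior. Call a map $g:K\to I$ on an open interval $K\subset I$ admissible if it is locally of the form $\tau_{\theta'}\circ\tau_\theta^{-1}$.

Suppose $I_\eta$ meets $K$. By Lemma~\ref{L1}, $g$ is locally $\tau_{\eta'}\circ\tau_\eta^{-1}$ on $K\cap I_\eta$. Since $d$ values determine a parameter, $\eta'$ is locally constant, and hence constant on this interval. So $g$ extends admissibly to $K\cup I_\eta$. The same observation shows that two admissible maps on $K$ that agree on an open set are equal. Every admissible map therefore extends uniquely to $I$.

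Let $G$ be the set of admissible maps on $I$. For $g\in G$ and any $\eta$ there is a parameter $g\eta$ with $g\circ\tau_\eta=\tau_{g\eta}$. Hence $G$ is closed under composition. The extensions of $\tau_{\theta'}\circ\tau_\theta^{-1}$ and $\tau_\theta\circ\tau_{\theta'}^{-1}$ are mutually inverse by uniqueness. Thus $G$ is a group of increasing homeomorphisms of $I$, simply transitive on $\OT$ and on $\Delta$. Since $\Delta$ is open, the orbits in $I$ are open, and $G$ is transitive on $I$.

With pointwise convergence, which is locally uniform for these maps, $G$ is a topological group. Fix $\theta_0$. The bijection $g\mapsto g\theta_0$ is continuous by (\ref{homeo}). Any $r\in I$ is reached from $I_{\theta_0}$ by a finite chain of overlapping supports, so Lemma~\ref{L1} shows that $g(r)$ depends continuously on $g\theta_0$. Hence $G$ is homeomorphic to $\OT$.

A locally Euclidean group is a Lie group \cite{MZ}. The homogeneous space $I$ then has a smooth structure in which $G$ acts smoothly. The action is faithful, so its Lie algebra is a $d$-dimensional algebra of complete fields without a common zero. Lemma~\ref{L2} gives $d\le3$ and a coordinate $h$. Completeness of $\partial$ gives $h(I)=\R$, and connectedness gives $hGh^{-1}=G_d$. This is (\ref{classical}) with $z=h\circ\tau_{\theta_0}$, and the model is full.

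Conversely, let a simple model be a full classical model, and identify $\OT$ with $G_d$. For $u,u'\in C$ there is a unique $k\in G_d$ with $z(u')=k(z(u))$. Then $m_{u'}=m_u$ exactly when $\pi$ is invariant under right multiplication by $k$. The right Haar prior thus makes $m_u$ independent of $u$, and \cite[Theorem 1]{TL15} gives a fiducial posterior. As $u'$ varies, $k$ covers a neighborhood of the identity, which generates $G_d$. By Step 1 of Lemma~\ref{L1}, any locally finite prior with a fiducial posterior is therefore right invariant.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T2}]
In a smooth classical model, differentiation of (\ref{classical}) gives (\ref{split}). Here $V$ lists a basis of $\g_d$ pulled back by $h$, and $M(\theta)$ is the matrix of $dg_\theta\,g_\theta^{-1}$. So $|\det M(\theta)|\,d\theta$ is the right Haar prior, and $J(x,\theta)=k(x)|\det M(\theta)|$ for a function $k$. The marginal density $c(x)/k(x)$ is finite almost everywhere, and (\ref{gfd}) is the posterior.

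Now assume (\ref{bayes}) for some prior.

\emph{Step 1: The prior.} Taking marginals in (\ref{bayes}) shows that $\pi$ and $m$ have Lebesgue densities, finite almost everywhere. On the open set where the likelihood is positive,
\[
\pi(\theta)=J(x,\theta)\,m(x)/c(x)\quad\text{for almost all }(x,\theta).
\]
By linear independence, each $\theta_0$ has a sample $x$ with $J(x,\theta_0)>0$. Fubini's theorem near $(x,\theta_0)$ gives a version of $\pi$ near $\theta_0$ that is either zero throughout, or positive and continuous. Since $\OT$ is connected and $\pi\ne0$, there is a positive continuous version on all of $\OT$. By continuity,
\begin{equation}\label{factor}
J(x,\theta)/\pi(\theta)=J(x,\theta')/\pi(\theta')
\end{equation}
for \emph{every} sample in $I_\theta\cap I_{\theta'}$. This determines $\pi$ locally, and hence globally, up to a constant factor.

\emph{Step 2: Tied samples.} Apply (\ref{factor}) to $x=(x_1,\dots,x_d,x_d,\dots,x_d)$. Then $A=EB$, where $E$ is a fixed $n\times d$ matrix of rank $d$ and $B$ has rows $a(x_1,\theta),\dots,a(x_d,\theta)$. Since $D(x,A)=D(x,E)|\det B|$, the gauge cancels:
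\begin{equation}\label{minor}
\frac{|\det(a(x_i,\theta))_{i\le d}|}{\pi(\theta)}=\frac{|\det(a(x_i,\theta'))_{i\le d}|}{\pi(\theta')},\qquad x_1,\dots,x_d\in I_\theta\cap I_{\theta'}.
\end{equation}

\emph{Step 3: The Lie algebra.} Fix $\theta_0$, and choose $x_1,\dots,x_d\in I_{\theta_0}$ such that the matrix $M(\theta)$ with rows $a(x_i,\theta)$ is invertible at $\theta_0$. Let $K$ be an open interval that contains these points and has compact closure in $I_{\theta_0}$. For $\theta$ in a small ball around $\theta_0$, $K\subset I_\theta$ and $M(\theta)$ is invertible.

By Cramer's rule, the entries of $a(x,\theta)M(\theta)^{-1}$, $x\in K$, are ratios of determinants. Their absolute values do not depend on $\theta$ by (\ref{minor}), so by continuity neither do the entries. This is (\ref{split}). Lemma~\ref{L3}, with $K$ increasing to $I_{\theta_0}$, shows that the components of $a(\cdot,\theta_0)$ span a $d$-dimensional Lie algebra $\g(\theta_0)$ on $I_{\theta_0}$.

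Suppose it has a common zero $x_0=\tau(u,\theta_0)$. By (\ref{split}), $a(x_0,\theta)=0$ for $\theta$ near $\theta_0$. Thus $F(x_0\mid\theta)=u$ and $\tau(u,\theta)=x_0$ there. The set $\{\theta:\nabla_\theta\tau(u,\theta)=0\}$ is consequently open, closed and nonempty. This gives a constant quantile, contrary to regularity. Lemma~\ref{L2} now applies to every $\g(\theta)$, and $d\le3$.

\emph{Step 4: Different supports.} A nonzero field in $\g_d$ has at most $d-1$ zeros in an interval shorter than $2\pi$. On any sufficiently small interval in $I_\theta\cap I_{\theta'}$, the two determinants in (\ref{minor}) therefore have constant signs on increasing tuples. They are then proportional on all tuples in that interval, and Cramer's rule shows that $\g(\theta)$ and $\g(\theta')$ have the same restriction to it. Restriction is injective, so the fields continue uniquely along $I$. They form one Lie algebra on $I$, and Lemma~\ref{L2} gives a coordinate $h$ in which it is $\g_d$.

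\emph{Step 5: Integration.} In this coordinate, $\partial_{\theta_j}\tau=\xi_j(\theta)\circ\tau$ for a basis $\xi_1(\theta),\dots,\xi_d(\theta)$ of $\g_d$ depending smoothly on $\theta$. Along a smooth path $\theta(t)$ from $\theta_0$, solve $\dot g\,g^{-1}=\sum_j\dot\theta_j\xi_j(\theta)$ in $G_d$, starting at the identity. Uniqueness for ordinary differential equations gives $\tau_{\theta(t)}=g(t)\circ\tau_{\theta_0}$. An element of $G_d$ is determined by its values on an interval, so the endpoint $g_\theta$ does not depend on the path. It is smooth in $\theta$, and its differential is invertible because the $\xi_j$ form a basis. This proves (\ref{classical}).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T3}]
The first paragraph of the previous proof shows that (i) implies (ii). Since the likelihood is positive, (ii) implies (iii).

Assume (iii), and let $J_1$ correspond to equal weights. By continuity,
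\[
J_\lambda(x,\theta)^2J_1(x,\theta')^2=J_\lambda(x,\theta')^2J_1(x,\theta)^2
\]
for all arguments. The Cauchy--Binet formula gives $J_\lambda^2=\sum_S(\prod_{k\in S}\lambda_k)(\det A_S)^2$, where $S$ runs over sets of $d$ rows. Comparing coefficients shows that each ratio $|\det A_S/\det A_{S'}|$ is locally constant in $\theta$ where it is defined.

Given $\theta_0$, choose the first $d$ observations, and one row from each, to form a matrix $M(\theta)$ that is invertible near $\theta_0$. Let the next observation be arbitrary. Cramer's rule gives (\ref{split}) on all of $\Omega_X$ for $\theta$ near $\theta_0$. The span $\g$ of the columns of $a(\cdot,\theta)$ is thus independent of $\theta$, and it is a Lie algebra by Lemma~\ref{L3}.

For $\xi\in\g$, define a vector field $Y$ on $\OT$ by $a(\cdot,\theta)Y(\theta)=\xi$. Let $\theta(t)$, $|t|<\epsilon$, be its integral curve from $\theta_0$. Then $\tau_{\theta(t)}\circ\tau_{\theta_0}^{-1}$ is the flow of $\xi$ on all of $\Omega_X$ for $|t|<\epsilon$, so $\xi$ is complete. By Palais' theorem \cite{Pa}, a finite dimensional Lie algebra of complete fields comes from a faithful smooth action of a connected Lie group. Step 5 above now gives (i), with faithfulness ensuring that $g_\theta$ is well defined.
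\end{proof}

\section{Closing remarks}

For real random samples, Fraser's sufficient condition is also necessary, and only three groups occur. Since the criterion in Theorem~\ref{T2} involves neither $n$ nor the gauge, changing the sample size, the norm or the scale of measurement cannot create a fiducial posterior. Theorem~\ref{T3} shows that the group models are also exactly those where the generalized fiducial does not depend on the relative precisions. This complements the partitionability condition of Dawid and Stone \cite{DS} for unambiguous conditioning.

The results concern fiducial models with one invertible pivot for each observation, the same for all observations. Other data generating equations for the same sampling laws can give other fiducials, and these are not classified here. Theorem~\ref{T1} assumes a locally finite prior. Theorem~\ref{T2} shows that this is automatic in regular models, but we do not know whether it can be dropped for merely continuous ones.

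\end{document}
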